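\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\eop{\hfill $\Box$ \medskip}
\newcommand\td{\overset{d}{\longrightarrow}}
\newcommand\cG{\mathcal G}
\newcommand\cN{\mathcal N}
\newcommand\cT{\mathcal T}
\newcommand\cD{\mathcal D}
\newcommand\cR{\mathcal R}
\newcommand\bA{\mathbf A}
\newcommand\bB{\mathbf B}
\newcommand\bG{\mathbf G}
\newcommand\bX{\mathbf X}
\newcommand\bS{\mathbf S}

\begin{document}

\noindent{\bf\Large Limiting Distributions of the Largest Likelihood Ratio Test Statistic for Independence of One Normal Component from the Others}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Given a sample of size $n$ from a $p$-variate normal distribution, each component can be tested for independence from the other $p-1$. We study the largest of these $p$ likelihood ratio test statistics, or equivalently the largest variance inflation factor, and determine all of its null limiting distributions as $p\to\infty$ with $p<n$. They are governed by the ratio $(n-p)/\log p$, which has the critical value $c_*=4/(2\log 2-1)\approx 10.35$. The limit is Gumbel if the ratio diverges. At a finite ratio above $c_*$ it is the sum of a Gumbel and a normal variable. Below $c_*$ it is Tracy--Widom, provided that $n-p\to\infty$. Near $c_*$ it is normal, or the sum of a normal and a Tracy--Widom variable. For fixed $n-p$ it is given by the hard-edge point process. As consequences, we obtain necessary and sufficient conditions for the largest statistic to be asymptotically normal and for the size of the Bonferroni test to tend to zero.

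\section{Introduction}

Wilks' likelihood ratio test (LRT) is the standard test for the independence of several groups of normal variables. Its classical chi-square approximation breaks down when the dimension $p$ is comparable to the sample size $n$. Normal approximations for this situation were obtained by Jiang and Yang~\cite{JY}, Qi et al.~\cite{QWZ} and Dette and D\"ornemann~\cite{DD20}. For groups of size one, Zhao~\cite{Zhao} allows an arbitrary population correlation matrix. Hu and Qi~\cite{HQ} classified the null limits for a prescribed partition. With $q_{\max}$ the size of the largest group, they showed that asymptotic normality is equivalent to $p\to\infty$ and $n-q_{\max}\to\infty$. Sums of logarithms of chi-square variables appear when $n-q_{\max}$ stays bounded.

The simplest partition that shows this change has group sizes $(p-1,1)$. It tests whether one variable is independent of the rest. There are $p$ such partitions and usually no reason to prefer one, so it is natural to compute all $p$ statistics and report the largest. This is what one does when screening a data set by its largest variance inflation factor. We ask how the classification of Hu and Qi changes when the partition is chosen in this way.

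Extremes of related statistics have been studied before. Jiang~\cite{J04} obtained a Gumbel limit for the largest sample correlation. Cai et al.~\cite{CJL} and Dong et al.~\cite{DJPY} studied extreme eigenvalues of small principal submatrices of a Wishart matrix. In those problems each statistic involves a few variables, whereas each of ours involves all $p$, through a diagonal entry of an inverse Wishart matrix. D\"ornemann and Dette~\cite{DD23} proved a central limit theorem for a fixed number of such entries. Erd\H{o}s and McKenna~\cite{EM} treated the largest diagonal entry of a randomly rotated deterministic matrix of low rank. To our knowledge, the limiting distribution of the largest of the $p$ LRT statistics has not been found.

In this paper we find it in every regime with $p\to\infty$. The condition $n-p\to\infty$ makes each statistic asymptotically normal, but it does not make their maximum behave like a maximum of independent variables. That requires $(n-p)/\log p\to\infty$. When $n-p$ is of order $\log p$, the small eigenvalues of the sample covariance matrix shift the maximum by a normal amount. When $n-p$ falls below $c_*\log p$, the smallest eigenvalue alone determines the fluctuations.

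Our method uses several known ideas. We represent the diagonal of an inverse Wishart matrix by conditionally independent quadratic forms. This is a finite real version of the ergodic decomposition of Olshanski and Vershik~\cite{OV}, which Assiotis~\cite{As} carried out for complex inverse Wishart matrices. We control the spectrum by the loop equations of Johansson~\cite{Jo}, tested against their own leading term as in Bourgade et al.~\cite{BMP}. The passage from normal to Tracy--Widom fluctuations parallels the one found for the spherical Sherrington--Kirkpatrick model by Baik and Lee~\cite{BL}, whose critical window was analyzed by Landon~\cite{La} and Johnstone et al.~\cite{JKOP}. The estimates in those papers do not cover nearly square data matrices, so we prove the ones we need.

Section~\ref{main} states the results. Section~\ref{lemma} collects the lemmas, and Section~\ref{proof} derives the theorems from them.

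\section{Main results}\label{main}

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N_p(\mu,\Sigma)$ vectors with sample mean $\bar{\mathbf x}$, where $2\le p<n$. Put
\[
v=n-p,\qquad \bA=\sum_{j=1}^n(\mathbf x_j-\bar{\mathbf x})(\mathbf x_j-\bar{\mathbf x})',\qquad \bB=\bA^{-1}.
\]
The likelihood ratio for the hypothesis that component $i$ is independent of the others is $\Lambda_i=W_i^{n/2}$, where $W_i=1/(A_{ii}B_{ii})$. We study
\[
T_n=\max_{1\le i\le p}(-2\log\Lambda_i).
\]
Thus $\exp(T_n/n)=\max_i A_{ii}B_{ii}$ is the largest variance inflation factor.

Throughout the paper we assume that all $p$ hypotheses hold, that is, $\Sigma$ is a positive definite diagonal matrix, and that $p=p_n\to\infty$. Each $W_i$ then has the beta$(v/2,(p-1)/2)$ distribution.

Let $\cG$, $\cN$ and $\cT$ be independent. Here $P(\cG\le x)=\exp(-e^{-x})$, $\cN$ is standard normal, and $\cT$ has the Tracy--Widom distribution for real matrices. Define $I(w)=\frac12(\log w-1+w^{-1})$ for $w\ge1$, and
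\begin{equation}\label{const}
c_*=\frac1{I(2)}=\frac4{2\log2-1},\qquad d_n=2\Big(\log p-\frac v{c_*}\Big),\qquad \kappa_n=d_n\Big(\frac2v\Big)^{2/3}.
\end{equation}

\begin{theorem}\label{thm1}
Assume $v/\log p\to\infty$. Let $f$ be the density of $-\log W_1$ and $\mu_n$ its upper $1/p$ quantile. Then
\[
pf(\mu_n)\Big(\frac{T_n}n-\mu_n\Big)\td\cG .
\]
\end{theorem}

When $v$ is of order $\log p$, the dependence among the $p$ statistics adds a normal term.

\begin{theorem}\label{thm2}
Assume $v=O(\log p)$ and $\kappa_n\to-\infty$. Let $w_n\in(1,2)$ solve $vI(w_n)=\log p$. Set $\gamma_n=1-1/w_n$, $\tau_n^2=-\frac12\log\big(w_n(2-w_n)\big)$ and
\[
S_n=\frac{\gamma_nv}2\Big(\frac{T_n}n-\log\frac{nw_n}v\Big)+\log\big(\gamma_n\sqrt{\pi v}\big)+\frac{\tau_n^2}2 .
\]
Then $\sup_x|P(S_n\le x)-P(\cG+\tau_n\cN\le x)|\to0$.
\end{theorem}

The variance $\tau_n^2$ diverges as $v/\log p$ approaches $c_*$. The next theorem covers the critical window and all smaller diverging $v$.

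\begin{theorem}\label{thm3}
Assume that $v\to\infty$ and that $\kappa_n$ is bounded below. Set
\[
u_n=2\log p+(1-\log2)v-\frac76\log v,\qquad S_n^*=u_n\Big(\frac{T_n}n-\log\frac{4nu_n}{v^2}\Big).
\]
Then
\[
\sup_x\Big|P(S_n^*\le x)-P\Big(\kappa_n\cT+\sqrt{\tfrac23\log v}\;\cN\le x\Big)\Big|\to0 .
\]
In particular, $S_n^*/\kappa_n\td\cT$ if $v\to\infty$ and $\limsup v/\log p<c_*$.
\end{theorem}

For fixed $v$ we can treat every type of partition in the non-normal regime of Hu and Qi~\cite{HQ}. Write $W_N(m)$ for the $N$-dimensional Wishart distribution with $m$ degrees of freedom and identity scale. The smallest eigenvalues of a $W_N(N+v-1)$ matrix, multiplied by $N$, converge in distribution as $N\to\infty$. Their limits $\zeta^{(v)}_1<\zeta^{(v)}_2<\cdots$ form the hard-edge process; see Lemma~\ref{RR}.

\begin{theorem}\label{thm4}
Let $v\ge1$ and $r\ge1$ be fixed. Let $T_{n,r}$ be the maximum of the LRT statistic $n\log\big(\prod_i|\bA_{J_i}|/|\bA|\big)$ over all partitions $\{J_i\}$ of $\{1,\dots,p\}$ whose largest group has $p-r$ elements. Here $\bA_J$ is the principal submatrix indexed by $J$, so that $T_{n,1}=T_n$. Then
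\[
\frac{T_{n,r}}n-r\log(2n\log p)\td-\sum_{j=1}^r\log\zeta_j^{(v)} .
\]
\end{theorem}

\noindent\textbf{Remark 1.} The theorems also hold along subsequences, and they leave no case open. Every subsequence has a further subsequence on which one of the following holds.
\begin{center}
\begin{tabular}{lll}
\hline
Case & Condition & Type of limit for $T_n$\\
\hline
1 & $v/\log p\to\infty$ & $\cG$\\
2 & $v/\log p\to c\in(c_*,\infty)$ & $\cG+\tau\cN$, $0<\tau<\infty$\\
3 & $v/\log p\to c_*$, $\kappa_n\to-\infty$ & $\cN$\\
4 & $v\to\infty$, $\inf\kappa_n>-\infty$, $\kappa_n/\sqrt{\log v}\to b\in[0,\infty)$ & $\sqrt{2/3}\,\cN+b\cT$\\
5 & $v\to\infty$, $\kappa_n/\sqrt{\log v}\to\infty$ & $\cT$\\
6 & $v$ fixed & $-\log\zeta_1^{(v)}$\\
\hline
\end{tabular}
\end{center}

Fix $\alpha\in(0,1)$. The Bonferroni test rejects when at least one of the $p$ exact tests rejects at level $\alpha/p$. Denote its size by $\pi_n(\alpha)$. If the $p$ statistics were independent, this size would tend to $1-e^{-\alpha}$.

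\begin{theorem}\label{thm5}
{\rm(a)} The statistic $T_n$ converges to $N(0,1)$ under some centering and scaling if and only if $v/\log p\to c_*$ and $\limsup\kappa_n/\sqrt{\log v}\le0$.

{\rm(b)} $\pi_n(\alpha)\to1-e^{-\alpha}$ if and only if $v/\log p\to\infty$.

{\rm(c)} $\pi_n(\alpha)\to0$ if and only if $\limsup v/\log p\le c_*$.
\end{theorem}

\noindent\textbf{Remark 2.} For $v=1$, Edelman~\cite{Ed} showed that $P(\zeta_1^{(1)}>x)=e^{-x/2-\sqrt x}$. For $v=2$ the variable $\zeta_1^{(2)}$ is exponential, so $T_n$ again has a limit of Gumbel type. That limit comes from a single eigenvalue, and the Bonferroni size still tends to zero.

\smallskip
\noindent\textbf{Remark 3.} The large parameter in Theorems~\ref{thm2}--\ref{thm4} is at most of order $\log p$. We therefore expect slow convergence and make no claim about accuracy in finite samples.

\section{Some lemmas}\label{lemma}

By scale invariance we take $\Sigma=\mathbf I$. Then $\bA\sim W_p(n-1)$ and $1/B_{ii}\sim\chi^2_v$. The facts about partitioned Wishart matrices used below are in Section 3.2 of Muirhead~\cite{Mu}. The letter $C$ denotes positive constants that do not depend on $n$.

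\begin{lemma}\label{RR}
{\rm(Theorems 1 and 3 in Ram\'{\i}rez and Rider~\cite{RR}, with $\beta=1$ and $a=v-1$.)} For fixed $v$ and $r$, the $r$ smallest eigenvalues of a $W_N(N+v-1)$ matrix, multiplied by $N$, converge jointly in distribution as $N\to\infty$ to positive random variables $\zeta_1^{(v)}<\dots<\zeta_r^{(v)}$. With $t=(v+1)^2/4$, we have $(t-\zeta_1^{(v)})/t^{2/3}\td\cT$ as $v\to\infty$.
\end{lemma}

The next lemma views $\bB$ as a corner of a much larger inverse Wishart matrix.

\begin{lemma}\label{rep}
For every $n$ there is an integer $N\ge n^4$ for which the following objects can be defined together with $\bA$: a vector $y=(y_1,\dots,y_N)$ with density proportional to
\begin{equation}\label{dens}
\prod_{i<j}(y_j-y_i)\prod_jy_j^{v/2-1}e^{-v^2y_j/(8N)},\qquad 0<y_1<\dots<y_N,
\end{equation}
and a $p\times N$ matrix $\bG=(g_{ij})$ of independent standard normal variables, independent of $y$. With $\zeta_j=v^2y_j/4$, $\bX={\rm diag}(1/\zeta_j)$ and $\bB^*=\bG\bX\bG'$, they have the following properties.
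\begin{itemize}
\item[\rm(a)] With probability at least $1-e^{-n}$, every principal minor of $\bB^*$ is within a factor $e^{1/n}$ of the same minor of $\bB$.
\item[\rm(b)] For fixed $v$ and $r$, $(\zeta_j)_{j\le r}\td(\zeta_j^{(v)})_{j\le r}$. If $v\to\infty$, then $\xi_n:=(v/2)^{2/3}(1-y_1)\td\cT$.
\item[\rm(c)] If $\phi$ is bounded and nondecreasing in each coordinate, then $E(\phi(y)\mid B_{11}>x)$ is nonincreasing in $x$.
\end{itemize}
Moreover, $E(\zeta_1^{(v)})^{-v/2}=\infty$ for every $v$.
\end{lemma}

\noindent\textit{Proof.} Let $\tilde\bA\sim W_N(N+v-1)$ have eigenvalues $\zeta_j/N$. Then $y$ has density \eqref{dens}. The upper left $p\times p$ corner of $\tilde\bA^{-1}$ is the inverse of a $W_p(n-1)$ matrix. Also $\tilde\bA^{-1}=N\mathbf O\bX\mathbf O'$ with a Haar orthogonal matrix $\mathbf O$ independent of $\bX$.

Put $\bS=\bG\bG'/N$. The matrix $(N\bS)^{-1/2}\bG$ is distributed as the first $p$ rows of $\mathbf O$. We may therefore take $\bB=\bS^{-1/2}\bB^*\bS^{-1/2}$, and $(y,\bB)$ has the joint distribution of $y$ and the corner. Fix $n$ and let $N\to\infty$. The distribution of $\bB$ does not change, and $\bS\to\mathbf I$ in probability. Hence (a) holds for all large $N$. We take $N$ so large that, in addition, the L\'evy distance between $\zeta_1$ and $\zeta_1^{(v)}$ is at most $1/n$. Then (b) follows from Lemma~\ref{RR}.

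Now split off the first coordinate of $\tilde\bA$ and put $\mathbf b=\tilde\bA_{22}^{-1}\tilde\bA_{21}$. Writing $B_{11}$ for the first entry of $\tilde\bA^{-1}$, we have
\[
\tilde\bA^{-1}=\begin{pmatrix}0&0\\0&\tilde\bA_{22}^{-1}\end{pmatrix}+B_{11}\begin{pmatrix}1\\-\mathbf b\end{pmatrix}\begin{pmatrix}1\\-\mathbf b\end{pmatrix}' ,
\]
and $B_{11}$ is independent of $(\mathbf b,\tilde\bA_{22})$. Every eigenvalue of the right side is nondecreasing in $B_{11}$, which gives (c).

The same formula gives $\zeta_1\le N/(B_{11}|\mathbf b|^2)$, where $|\mathbf b|^2$ is distributed as a ratio of independent $\chi^2_{N-1}$ and $\chi^2_{v+1}$ variables. Thus $\zeta_1^{(v)}$ is stochastically smaller than a product of independent $\chi^2_v$ and $\chi^2_{v+1}$ variables. The last assertion follows. \eop

We use this construction from now on. Put
\[
Z_i=\sum_{j=1}^N\frac{g_{ij}^2}{y_j}=\frac{v^2}4B^*_{ii},\qquad M=\max_{i\le p}Z_i .
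\]
Given $y$, the $Z_i$ are independent and identically distributed. Since $A_{ii}\sim\chi^2_{n-1}$,
\begin{equation}\label{Aii}
P\Big(\max_i|\log(A_{ii}/n)|>n^{-1/3}\Big)\le Ce^{-n^{1/4}} .
\end{equation}
Together with Lemma~\ref{rep}(a), this gives
\begin{equation}\label{TM}
\frac{T_n}n=\log\frac{4nM}{v^2}+O_P(n^{-1/3}).
\end{equation}

For $0\le\theta<y_1$ define
\[
L(\theta)=-\sum_j\log\Big(1-\frac\theta{y_j}\Big),\qquad m(\theta)=L'(\theta)=\sum_j\frac1{y_j-\theta},
\]
so that $E(e^{\theta Z_1/2}\mid y)=e^{L(\theta)/2}$. For $0\le\theta<1$ we write $s=\sqrt{1-\theta}$ and set
\[
L_0(\theta)=1-s+\log\frac{1+s}2,\qquad m_0(\theta)=L_0'(\theta)=\frac1{2(1+s)},\qquad D=m-vm_0 .
\]
Note that $m_0'=1/(4s(1+s)^2)$ and $|m_0''|\le C/s^3$.

Our tool for estimating $D$ is an integration by parts identity. Define
\[
Q=\theta m^2-vm+\frac{v^2}4,\qquad \cR=Q+\theta m'+\Big(2+\frac{\theta v^2}{4N}\Big)m,\qquad \cD_\theta=\sum_j\frac{y_j}{y_j-\theta}\frac{\partial}{\partial y_j}.
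\]
Let $\Psi$ be a bounded Lipschitz function of $y$ that vanishes on $\{y_1\le\theta+\epsilon\}$ for some $\epsilon>0$. Then
\begin{equation}\label{loop}
E(\cR\Psi)=2E(\cD_\theta\Psi).
\end{equation}
Indeed, the density \eqref{dens} vanishes when two coordinates meet, so there are no boundary terms. The divergence of the vector field $\cD_\theta$ with respect to this density is
\[
-\theta m'-\frac\theta2(m^2-m')+\frac{v-2}2m-\frac{v^2}{8N}(N+\theta m)=-\frac{\cR}2 .
\]
We also record two algebraic identities:
\begin{equation}\label{alg}
(2\theta m-v)^2=v^2s^2+4\theta Q,\qquad Q=\theta D^2-vsD=-D\Big(\frac{v(1+s)}2-\theta m\Big).
\end{equation}

\begin{lemma}\label{local}
Let $v^{-1/3}\le\delta\le1/100$. Let $\rho=\rho(y_1)$ equal $0$ for $y_1\le1-\delta^2/2$, equal $1$ for $y_1\ge1-\delta^2/4$, and be linear in between. Write $\|U\|=(E\rho^2U^2)^{1/2}$. There is an absolute constant $C$ such that, for $20\delta\le s\le1$,
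\[
\|D(\theta)\|\le\frac C{s^2},\qquad \|D'(\theta)\|\le\frac{Cv}s(vs^3)^{-1/2}.
\]
\end{lemma}

\noindent\textit{Proof.} For $s\ge\delta$ we have $vs^3\ge1$. On the support of $\rho$ we also have $y_j-\theta\ge s^2/2$ and $y_j/(y_j-\theta)\le2/s^2$. Hence
\[
\Gamma=\sup_{\delta\le s\le1}\frac{s\|Q\|}v
\]
is finite. We first show that $\Gamma\le C$.

The first identity in \eqref{alg} gives
\begin{equation}\label{apriori}
|m-v/2|\le2vs+2\sqrt{|Q|}\qquad\text{for }\theta\ge1/2 .
\end{equation}
Also $\|\sqrt{|Q|}\|^2\le\|Q\|\le\Gamma v^2s^2$. For $\theta\ge3/4$, a termwise comparison gives $m'(\theta)\le3s^{-2}\big(m(\theta)-m(\theta-s^2)\big)$, and \eqref{apriori} applies at both points. For $\theta\le3/4$ we use that $m$ and $m'$ are positive and increasing. Therefore
\begin{equation}\label{mm}
\|m\|+\|m'\|\le C(1+\sqrt\Gamma)\,v/s\qquad\text{for }\delta\le s\le1 .
\end{equation}
Apply \eqref{loop} with $\Psi=\rho^2Q$. We have
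\[
|\cD_\theta Q|\le2s^{-2}\big(vs+2\sqrt{|Q|}\big)m',\qquad |\cD_\theta\rho|\le8s^{-2}\delta^{-2}\le8v/s .
\]
By the Cauchy--Schwarz inequality,
\[
\|Q\|^2\le\|Q\|\Big(\|m'\|+3\|m\|+\frac{32v}s\Big)+\frac4{s^2}\big\|vs+2\sqrt{|Q|}\big\|\,\|m'\|\le C(1+\Gamma)^{3/2}\frac{v^2}{s^2}.
\]
Thus $\Gamma^2\le C(1+\Gamma)^{3/2}$, and so $\Gamma\le C$.

Next let $s\ge16\delta$, $\tilde\theta=1-(s/16)^2$ and $\tilde Q=Q(\tilde\theta)$. By \eqref{apriori},
\[
m(\theta)\le m(\tilde\theta)\le v/2+vs/8+2|\tilde Q|^{1/2}.
\]
If $|\tilde Q|^{1/2}\le vs/16$ or if $D\le0$, the last factor in \eqref{alg} is at least $vs/4$, so $|D|\le4|Q|/(vs)$. In the remaining case, since $v/2-vm_0\le vs/2$,
\[
0<D\le5vs/8+2|\tilde Q|^{1/2}\le12|\tilde Q|^{1/2}\le192|\tilde Q|/(vs).
\]
Hence $\|D\|\le C(\|Q\|+\|\tilde Q\|)/(vs)\le C/s^2$.

Finally let $s\ge20\delta$ and $0<\epsilon\le s^2/4$. Another termwise comparison gives
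\[
\Big|m'(\theta)-\frac{m(\theta+\epsilon)-m(\theta)}\epsilon\Big|\le\frac{4\epsilon}{s^2}m'(\theta).
\]
By \eqref{mm} and the bound on $m_0''$, we get $\|D'\|\le C\big(\epsilon v/s^3+1/(\epsilon s^2)\big)$. Take $\epsilon=s^2(vs^3)^{-1/2}/4$. \eop

\begin{lemma}\label{clt}
Let $\theta_n=1-s_n^2$, where $vs_n^3\to\infty$ and $\limsup s_n<1$. Define $Y$, $\tau$ and $\eta_n$ by
\[
Y=L(\theta_n)-vL_0(\theta_n)=2\tau\eta_n-\tau^2-\log s_n,\qquad \tau^2=\frac12\log\frac{(1+s_n)^2}{4s_n}.
\]
Then $(\eta_n,\xi_n)\td(\cN,\cT)$. Furthermore,
\begin{equation}\label{est}
y_1-\theta_n=s_n^2(1+o_P(1)),\qquad D(\theta_n)=O_P(s_n^{-2}),\qquad m'(\theta_n)=vm_0'(\theta_n)(1+o_P(1)).
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Use Lemma~\ref{local} with $\delta=s_n/100$. By Lemma~\ref{rep}(b), $1-y_1=O_P(v^{-2/3})=o_P(s_n^2)$. Hence $P(\rho=1)\to1$, and \eqref{est} follows.

Let $\phi$ be bounded and Lipschitz, and put $\Psi=\rho^2\phi(\xi_n)e^{it\eta_n}$. We divide \eqref{loop} by $vs$ and integrate over $0\le\theta\le\theta_n$. Write $\epsilon_n=(vs_n^3)^{-1/2}$, and note that $d\theta=-2s\,ds$.

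On the left side, $Y=\int_0^{\theta_n}D\,d\theta$ and
\[
\int_0^{\theta_n}\frac{\theta m_0'+2m_0}s\,d\theta=\int_{s_n}^1\Big(\frac1{2s}+\frac1{1+s}\Big)ds=-\tau^2-\log s_n .
\]
By \eqref{alg}, therefore,
\[
\int_0^{\theta_n}\frac{\cR}{vs}\,d\theta=-2\tau\eta_n+U_1,\qquad U_1=\int_0^{\theta_n}\Big(\theta D^2+\theta D'+2D+\frac{\theta v^2m}{4N}\Big)\frac{d\theta}{vs}.
\]
Lemma~\ref{local} and $N\ge v^4$ give $E\rho^2|U_1|\le C\epsilon_n$.

On the right side, $\cD_\theta Y=-\theta_n\big(m(\theta_n)-m(\theta)\big)/(\theta_n-\theta)$. The difference quotient is an average of $m'=vm_0'+D'$, and $\|D'\|\le C\epsilon_nvm_0'$ on $[0,\theta_n]$. Moreover,
\[
2\theta_n\int_0^{\theta_n}\frac{m_0(\theta_n)-m_0(\theta)}{(\theta_n-\theta)s}\,d\theta=2(1-s_n)\int_{s_n}^1\frac{ds}{(1+s)(s+s_n)}=4\tau^2 .
\]
Hence
\[
2\int_0^{\theta_n}\frac{\cD_\theta\eta_n}{vs}\,d\theta=-2\tau(1+U_2),\qquad \|U_2\|\le C\epsilon_n .
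\]
The factor $\rho^2\phi(\xi_n)$ is a function of $y_1$ with Lipschitz constant $O(v^{2/3})$. Its derivative contributes at most $C\int_0^{\theta_n}v^{-1/3}s^{-3}d\theta\le Cv^{-1/3}/s_n=o(1)$.

Since $\tau$ is bounded away from zero, we conclude that $E(\eta_n\Psi)=itE\Psi+o(1)$, locally uniformly in $t$. So $k_n(t)=E\Psi$ satisfies $k_n'(t)=-tk_n(t)+o(1)$. As $k_n(0)\to E\phi(\cT)$, it follows that $k_n(t)\to e^{-t^2/2}E\phi(\cT)$. This proves the joint convergence. \eop

For $0\le\theta<y_1$, let $f_\theta$ be the conditional density of $\sum_jg_{1j}^2/(y_j-\theta)$ given $y$. It has mean $m(\theta)$ and variance $2m'(\theta)$. It is the exponential tilt of the conditional density of $Z_1$, so
\begin{equation}\label{tilt}
P(Z_1>u\mid y)=e^{(L(\theta)-\theta u)/2}\int_0^\infty e^{-\theta z/2}f_\theta(u+z)\,dz .
\end{equation}

\begin{lemma}\label{tail}
In the setting of Lemma~\ref{clt}, put $w=2/(1+s_n)$ and $\gamma=1-1/w$. Then $\tau^2=-\frac12\log(w(2-w))$ and, uniformly over $|x|\le(\log v)^2$,
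\begin{equation}\label{quenched}
P\Big(Z_1>\frac{vw}4+\frac{2x}{\theta_n}\,\Big|\,y\Big)=\frac{e^{-vI(w)-x}}{\gamma\sqrt{\pi v}}\,e^{\tau\eta_n-\tau^2/2}\,(1+o_P(1)).
\end{equation}
With probability tending to one, $\sup_zf_\theta(z)\le m'(\theta_n)^{-1/2}$ for all $\theta\in[\theta_n,y_1)$.
\end{lemma}

\noindent\textit{Proof.} Put $c_j=(y_j-\theta_n)^{-1}(2m'(\theta_n))^{-1/2}$. Then $\sum c_j^2=1/2$, and $\max c_j^2=O_P(1/(vs_n^3))=o_P(1)$ by \eqref{est}. When $\max c_j^2\le1/8$, concavity of the logarithm shows that the conditional characteristic function of $\sum c_j(g_{1j}^2-1)$ has modulus
\[
\prod_j(1+4t^2c_j^2)^{-1/4}\le(1+t^2/2)^{-1}.
\]
The product decreases when the weights increase. Fourier inversion therefore gives the bound on $f_\theta$. With the Lindeberg theorem and dominated convergence, it also shows that the standardized form of $f_{\theta_n}$ converges uniformly, in probability, to the standard normal density.

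We have $vw/4=vm_0(\theta_n)$, and both $D(\theta_n)$ and $(\log v)^2$ are $o_P(m'(\theta_n)^{1/2})$. So the integral in \eqref{tilt}, at $\theta=\theta_n$ and $u=vw/4+2x/\theta_n$, equals
\[
\frac{1+o_P(1)}{\theta_n\sqrt{\pi vm_0'(\theta_n)}}=\frac{\sqrt{s_n}}{\gamma\sqrt{\pi v}}(1+o_P(1)).
\]
Finally $\theta_nm_0(\theta_n)-L_0(\theta_n)=2I(w)$, so the exponent in \eqref{tilt} is $-vI(w)-x+Y/2$. This proves \eqref{quenched}. \eop

The last lemma is needed when $v/\log p\to\infty$.

\begin{lemma}\label{beta}
Let $W$ have the beta$(a,b)$ distribution, where $\min(a,b)/\log p\to\infty$. Let $f$ and $\bar F$ be the density and the survival function of $-\log W$. Suppose $p\bar F(x_n)\to\lambda\in(0,\infty)$, and put $h=f(x_n)/\bar F(x_n)$. Then $\bar F$ is log-concave for large $n$, $h=o(a)$, and $p\bar F(x_n+z/h)\to\lambda e^{-z}$ for each real $z$.
\end{lemma}

\noindent\textit{Proof.} The function $\ell(x)=-f'(x)/f(x)=a-(b-1)/(e^x-1)$ is increasing, so $f$ and $\bar F$ are log-concave. It satisfies
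\[
\ell'=\frac{(a-\ell)(a+b-1-\ell)}{b-1}.
\]
Let $x_0$ be its zero and $\sigma=\ell'(x_0)^{-1/2}$. Then $a^2\sigma^2=a(b-1)/(a+b-1)$, so $a\sigma/\sqrt{\log p}\to\infty$. The differential equation now shows that $\ell=o(a)$ and $\ell'\sim\sigma^{-2}$ uniformly for $|x-x_0|\le2\sigma\sqrt{\log p}$. On this interval $f(x_0+\sigma z)=f(x_0)e^{-(1+o(1))z^2/2}$. By log-concavity, the mass outside it is at most $\sigma f(x_0)p^{-2+o(1)}$.

It follows that $\sigma f(x_0)\to(2\pi)^{-1/2}$ and $x_n-x_0\sim\sigma\sqrt{2\log p}$. Thus $\ell_n=\ell(x_n)\sim\sqrt{2\log p}/\sigma=o(a)$ and $\sigma\ell_n\to\infty$. Consequently $f(x_n+z/\ell_n)/f(x_n)\to e^{-z}$, and by log-concavity this ratio is at most $e^{-z}$. Integration gives $\bar F(x_n+z/\ell_n)\sim e^{-z}f(x_n)/\ell_n$, locally uniformly in $z$. In particular $h\sim\ell_n$, and the lemma follows. \eop

\section{Proofs of the main results}\label{proof}

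\noindent\textit{Proof of Theorem~\ref{thm1}.} Fix $k\ge2$. The upper left $k\times k$ corner of $\bA$ is $\mathbf E+\mathbf F$, where $\mathbf E\sim W_k(v+k-1)$ and $\mathbf F\sim W_k(p-k)$ are independent and $\mathbf E^{-1}$ is the corner of $\bB$. For $i\le k$ we thus have $W_i=V_iW_i'$ with
\[
V_i=\frac1{E_{ii}(\mathbf E^{-1})_{ii}},\qquad W_i'=\frac{E_{ii}}{E_{ii}+F_{ii}} .
\]
The $W_i'$ are independent beta$((v+k-1)/2,(p-k)/2)$ variables. The $V_i$ are functions of the correlation matrix of $\mathbf E$, so they are independent of $(W_1',\dots,W_k')$. Each $V_i$ is beta$(v/2,(k-1)/2)$.

Let $\bar F_k$ be the survival function of $-\log W_1'$. Suppose $p\bar F_k(x_n)\to\lambda\in(0,\infty)$, and let $h$ be the hazard rate at $x_n$. By Lemma~\ref{beta}, $h=o(v)$ and
\[
\bar F_k(x_n)\le\bar F_k(x_n+\log V_i)\le\bar F_k(x_n)V_i^{-h}.
\]
H\"older's inequality gives
\[
1\le EV_1^{-h}\le E\prod_{i\le k}V_i^{-h}\le EV_1^{-kh}=\frac{\Gamma(\frac v2-kh)\,\Gamma(\frac{v+k-1}2)}{\Gamma(\frac v2)\,\Gamma(\frac{v+k-1}2-kh)}\to1 .
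\]
Conditioning on the $V_i$, we obtain
\begin{equation}\label{mom}
pP(-\log W_1>x_n)\to\lambda,\qquad p^kP(-\log W_i>x_n\text{ for all }i\le k)\to\lambda^k .
\end{equation}
This holds for every $\lambda$, and both probabilities are monotone in $x_n$. Hence the second limit in \eqref{mom} holds for any sequence $x_n$ that satisfies the first.

For such a sequence, all factorial moments of the number of indices with $-\log W_i>x_n$ converge to those of the Poisson distribution with mean $\lambda$. Thus
\begin{equation}\label{poisson}
pP(-\log W_1>x_n)\to\lambda\quad\text{implies}\quad P(T_n/n\le x_n)\to e^{-\lambda}.
\end{equation}
By Lemma~\ref{beta} we may take $x_n=\mu_n+z/(pf(\mu_n))$ and $\lambda=e^{-z}$. \eop

\noindent\textit{Proof of Theorem~\ref{thm2}.} Since $v=O(\log p)$, the sequence $w_n$ is bounded away from $1$. Since $0\le I'\le1/8$, we have $|d_n|=2v(I(2)-I(w_n))\le v(2-w_n)/4$. So $\kappa_n\to-\infty$ implies that $s_n=2/w_n-1$ satisfies $vs_n^3\to\infty$. Lemmas~\ref{clt} and \ref{tail} apply with $\tau=\tau_n$, and $\tau_n^2=O(\log v)$.

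Put $u=vw_n/4$ and
\[
G_n=\frac{\theta_n}2(M-u)+\log\big(\gamma_n\sqrt{\pi v}\big)+\frac{\tau_n^2}2-\tau_n\eta_n .
\]
Because \eqref{quenched} is uniform in $x$, we may use it at a value of $x$ that depends on $y$. Since $pe^{-vI(w_n)}=1$ and the $Z_i$ are conditionally independent, we get $P(G_n\le z\mid y)\to\exp(-e^{-z})$ in probability for each $z$. The limit is continuous, so the convergence is uniform in $z$.

In particular $M-u=O_P(\log v)$. As $\theta_nu=\gamma_nv$,
\[
\frac{\gamma_nv}2\log\frac Mu=\frac{\theta_n}2(M-u)+o_P(1).
\]
By \eqref{TM}, $S_n=G_n+\tau_n\eta_n+o_P(1)$. The variable $\eta_n$ is a function of $y$, and its distribution function converges uniformly to that of $\cN$. The theorem follows. \eop

\noindent\textit{Proof of Theorem~\ref{thm3}.} The assumption on $\kappa_n$ implies $v=O(\log p)$. Put
\[
\omega=\sqrt{\log v}+|\kappa_n|,\qquad K=\log\log v,\qquad s_n=Kv^{-1/3},\qquad \theta_n=1-s_n^2,\qquad \Delta=y_1-\theta_n .
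\]
Note that $K\le2\log\omega$ and $L_0(\theta)=\theta/2-2I(2)+O(s^3)$. Lemma~\ref{clt} gives
\begin{gather}
\Delta=s_n^2(1+o_P(1)),\qquad m(\theta_n)=\frac v2-\frac{vs_n}2(1+o_P(1)),\qquad m'(\theta_n)=\frac{v(1+o_P(1))}{4s_n},\label{e1}\\
2\log p+L(\theta_n)=\frac{\theta_nv}2+d_n+Y+O(K^3),\label{e2}\\
Y=\frac16\log v+\sqrt{\tfrac23\log v}\;\eta_n+o_P(\omega).\label{e3}
\end{gather}
We will show that
\begin{equation}\label{key}
M=\frac v2+\frac1{y_1}\Big(d_n+Y-\frac43\log v\Big)+o_P(\omega).
\end{equation}
The inequalities below hold with probability tending to one.

\textit{Upper bound.} Let $\epsilon=v^{-2/3}/(1+|\kappa_n|)$ and $\theta=y_1-\epsilon>\theta_n$. Put $t_j=(\theta-\theta_n)/(y_j-\theta_n)$, so that $0<t_j\le1-\epsilon/\Delta$. For $0\le t<1$ the power series gives $-\log(1-t)\le t+t^2(1-\log(1-t))$. Hence, by \eqref{e1},
\begin{align*}
L(\theta)-L(\theta_n)=-\sum_j\log(1-t_j)&\le(\theta-\theta_n)m(\theta_n)+\Big(1+\log\frac\Delta\epsilon\Big)\Delta^2m'(\theta_n)\\
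&=(\theta-\theta_n)\frac v2+O_P(K^3\log\omega).
\end{align*}
The error term is $o_P(\omega)$. By \eqref{tilt} and the density bound in Lemma~\ref{tail}, for all $u$,
\[
P(M>u\mid y)\le Cp\,m'(\theta_n)^{-1/2}e^{(L(\theta)-\theta u)/2}.
\]
Using \eqref{e2} and $\log m'(\theta_n)=\frac43\log v+o_P(\omega)$, we obtain
\[
\theta\Big(M-\frac v2\Big)\le d_n+Y-\frac43\log v+o_P(\omega).
\]
The right side is $O_P(1/\epsilon)$. Dividing it by $y_1$ instead of $\theta$ therefore changes the result by $O_P(1)$. This proves the upper bound in \eqref{key}.

\textit{Lower bound.} Fix $\varepsilon>0$ and put $u=v/2+(d_n+Y-\frac43\log v-\varepsilon\omega)/y_1$. Write $Z_1=g_{11}^2/y_1+Z'$. Let $\tilde P$ be the conditional distribution of $Z'$ given $y$, tilted by $e^{\theta_nZ'/2}$. The normalizing constant of this tilt is $(\Delta/y_1)^{1/2}e^{L(\theta_n)/2}$.

Under $\tilde P$, the variable $Z'$ has mean $m(\theta_n)-1/\Delta$ and variance at most $2m'(\theta_n)$. Let $\Omega$ be the event that $Z'$ is within $2m'(\theta_n)^{1/2}$ of this mean. Then $\tilde P(\Omega)\ge1/2$. By \eqref{e1}, uniformly on $\Omega$,
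\[
Z'=\frac v2-\frac K2v^{2/3}(1+o_P(1)),\qquad \Delta Z'=\frac{\Delta v}2+O_P(K^3).
\]
Since $\kappa_n$ is bounded below and $K\to\infty$, we have $0\le u-Z'\le C(K+|\kappa_n|)v^{2/3}$ on $\Omega$. Now use $P(\chi^2_1>x)\ge C^{-1}(1+x)^{-1/2}e^{-x/2}$, valid for $x\ge0$, at $x=y_1(u-Z')$. This gives
\[
P(Z_1>u\mid y)\ge\frac{(\Delta/y_1)^{1/2}e^{(L(\theta_n)-y_1u)/2}}{C(K+|\kappa_n|)^{1/2}v^{1/3}}\;\tilde E\big(e^{\Delta Z'/2};\Omega\big).
\]
By \eqref{e1} and \eqref{e2},
\[
2\log\big(pP(Z_1>u\mid y)\big)\ge d_n+Y-y_1\Big(u-\frac v2\Big)-\frac43\log v+o_P(\omega)=\varepsilon\omega+o_P(\omega).
\]
Conditional independence yields $P(M\le u\mid y)\to0$ in probability. As $\varepsilon$ is arbitrary, \eqref{key} holds.

Finally, $1/y_1=1+(2/v)^{2/3}\xi_n(1+o_P(1))$ and $u_n=v/2+d_n-\frac76\log v$. From \eqref{e3} and \eqref{key},
\[
M-u_n=\kappa_n\xi_n+\sqrt{\tfrac23\log v}\;\eta_n+o_P(\omega).
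\]
Here $u_n$ is of order $\log p$ and $\omega=o(u_n)$. So \eqref{TM} gives $S_n^*=M-u_n+o_P(\omega)$. Divide by $\omega$ and pass to a subsequence on which $\kappa_n/\omega$ converges. By Lemma~\ref{clt}, the two variables compared in the theorem then have the same continuous limit distribution. This proves the uniform approximation.

If $\limsup v/\log p<c_*$, then $\kappa_n\ge v^{1/3}/C$ for large $n$, which gives the last statement. \eop

\noindent\textit{Proof of Theorem~\ref{thm4}.} If $J$ is the complement of the largest group $J_1$, then $|\bA_{J_1}|/|\bA|=|\bB_J|$. A union bound gives $\max_{i,j}|A_{ij}/n-\delta_{ij}|=o_P(1)$. By Lemma~\ref{rep}(a),
\[
\frac{T_{n,r}}n=r\log n+\max_J\log|\bB_J^*|+o_P(1),
\]
where $J$ runs over the $r$-element subsets of $\{1,\dots,p\}$. By Lemma~\ref{rep}(b) it suffices to prove
\begin{equation}\label{hard}
\max_J|\bB_J^*|=\frac{(2\log p)^r}{\zeta_1\cdots\zeta_r}(1+o_P(1)).
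\end{equation}
The Cauchy--Binet formula gives
\begin{equation}\label{CB}
|\bB_J^*|=\sum_{J'}|\bG_{J,J'}|^2\prod_{j\in J'}\zeta_j^{-1},
\end{equation}
where $J'$ runs over the $r$-element subsets of $\{1,\dots,N\}$.

For the lower bound, keep only $J'=\{1,\dots,r\}$. Take $r$ disjoint sets of $\lfloor p/r\rfloor$ rows, and from the $j$th set select the row $i$ with the largest $g_{ij}$. The other entries of that row remain standard normal. The selected $r\times r$ matrix is thus $\sqrt{2\log p}\,(\mathbf I+o_P(1))$, which gives the lower bound in \eqref{hard}.

For the upper bound, put $e_j=\min(1,\zeta_r/\zeta_j)$. Then $\prod_{j\in J'}\zeta_j^{-1}\le(\zeta_1\cdots\zeta_r)^{-1}\prod_{j\in J'}e_j$. By \eqref{CB}, a second use of Cauchy--Binet, and Hadamard's inequality,
\[
|\bB_J^*|\le(\zeta_1\cdots\zeta_r)^{-1}\Big(\max_i\sum_je_jg_{ij}^2\Big)^r .
\]
The Paley--Zygmund inequality gives $P(B_{11}^*\ge\frac12{\rm tr}\,\bX\mid y)\ge1/12$. Since $B_{11}^*=O_P(1)$, we get ${\rm tr}\,\bX=O_P(1)$, and hence $\sum e_j\le\zeta_r\,{\rm tr}\,\bX=O_P(1)$. For fixed $t\in(0,1/2)$,
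\[
E\Big(\exp\Big(t\sum_je_jg_{1j}^2\Big)\,\Big|\,y\Big)\le(1-2t)^{-\sum e_j/2}=O_P(1).
\]
Therefore $\max_i\sum_je_jg_{ij}^2\le t^{-1}\log p+O_P(1)$. Letting $t\uparrow1/2$ completes the proof of \eqref{hard}. \eop

\noindent\textit{Proof of Theorem~\ref{thm5}.} It suffices to examine the six cases of Remark 1.

For (a), the limit is normal in Case 3 and in Case 4 with $b=0$. These are exactly the cases in which the stated condition holds. Centering by the median and scaling by a fixed multiple of the interquartile range gives one normalization that works along all such subsequences. In the remaining situations among Cases 1--5, the limit is not normal by Cram\'er's decomposition theorem, since neither $\cG$ nor $\cT$ is normal. In Case 6 the limit has an infinite exponential moment by Lemma~\ref{rep}, so it is neither normal nor degenerate. The convergence of types theorem now gives (a).

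For (b) and (c), we show that $\pi_n(\alpha)$ tends to $1-e^{-\alpha}$ in Case 1, to a number in $(0,1-e^{-\alpha})$ in Case 2, and to $0$ in the other cases. Case 1 is \eqref{poisson}, so we assume $v=O(\log p)$.

Let $H$ be the $\chi^2_v$ distribution function and $t_n$ the lower $\alpha/p$ quantile of $W_1$. Put $w_n^\pm=v\exp(\pm2n^{-1/3})/(nt_n)$. A change of variables shows that $H(x)\le H(\lambda x)\le\lambda^{v/2}H(x)$ for $\lambda\ge1$. Together with \eqref{Aii} and $1/B_{11}\sim\chi^2_v$, this gives
\begin{equation}\label{level}
pH(v/w_n^\pm)\to\alpha .
\end{equation}
By \eqref{Aii} and Lemma~\ref{rep}(a),
\begin{equation}\label{sandwich}
P(M>vw_n^+/4)-o(1)\le\pi_n(\alpha)\le P(M>vw_n^-/4)+o(1).
\end{equation}
In Case 6, \eqref{level} shows that $w_n^-$ is of order $p^{2/v}$, while $M=O_P(\log p)$ by \eqref{hard}. Hence $\pi_n(\alpha)\to0$.

Now let $v\to\infty$. The series for the incomplete gamma function and Stirling's formula give
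\begin{equation}\label{annealed}
H(v/w)\sim\frac{e^{-vI(w)}}{(1-1/w)\sqrt{\pi v}},
\end{equation}
locally uniformly in $w>1$. Put $R_n(w)=P(Z_1>vw/4\mid y)/H(v/w)$. By Lemmas~\ref{clt} and \ref{tail}, whenever $w_n'\to w\in(1,2)$,
\begin{equation}\label{ratio}
R_n(w_n')\td R(w):=e^{\tau\cN-\tau^2/2},\qquad \tau^2=-\tfrac12\log\big(w(2-w)\big).
\end{equation}

In Case 2, \eqref{level} and \eqref{annealed} show that $w_n^\pm\to w$, where $I(w)=1/c$ and $1<w<2$. Conditional independence and \eqref{sandwich} give
\[
\pi_n(\alpha)\to1-Ee^{-\alpha R(w)} .
\]
The variable $R(w)$ is positive, nonconstant and has mean one. By Jensen's inequality, the limit lies in $(0,1-e^{-\alpha})$.

In Cases 3--5 we have $\limsup v/\log p\le c_*$, so $\liminf w_n^-\ge2$. Fix $w\in(1,2)$ and write $R_n=R_n(w)$. The indicator of $\{R_n\le1\}$ is nondecreasing in each $y_j$. By Lemma~\ref{rep}(c) and then Lemma~\ref{rep}(a), for large $n$,
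\begin{align*}
P\big(R_n\le1\mid B_{11}>w_n^-/v\big)&\le P\big(R_n\le1\mid B_{11}>we^{1/n}/v\big)\\
&\le\frac{H(v/w)E(R_n;R_n\le1)+e^{-n}}{H(ve^{-1/n}/w)}=E(R_n;R_n\le1)+o(1).
\end{align*}
The pairs $(y,B_{ii})$ all have the same distribution. Using \eqref{Aii}, a union bound on the event $\{R_n\le1\}$, and \eqref{level}, we obtain
\[
\pi_n(\alpha)\le P\Big(\max_iB_{ii}>w_n^-/v\Big)+o(1)\le P(R_n>1)+\alpha E(R_n;R_n\le1)+o(1).
\]
The right side is at most $E\min(R_n,1)+o(1)$. By \eqref{ratio},
\[
\limsup_{n\to\infty}\pi_n(\alpha)\le E\min(R(w),1)\le E\sqrt{R(w)}=\big(w(2-w)\big)^{1/16}.
\]
Letting $w\uparrow2$ gives $\pi_n(\alpha)\to0$. \eop

\end{document}
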